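# When Is the Trace Norm Prior an Empirical Bayes Prior?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RING lasso fits $n$ regressions with $p$ coefficients each by penalizing the trace norm of the $p\times n$ coefficient matrix. We ask whether the corresponding prior is an empirical Bayes prior, that is, whether under it the $n$ vectors are a sample from $N(0,D)$ for some random $D$. This holds for the group lasso. For the trace norm it fails whenever $n,p\ge2$. However, if $D^{-1}$ is the Gram matrix of $p$ Brownian motions, suitably reweighted, the Kullback–Leibler divergence from the trace norm prior is bounded by a universal constant in all dimensions. We also find the exact threshold for a vanishing error: the total variation distance from the trace norm prior to the class of all such priors tends to 0 if and only if $|n-p|/\log(n\wedge p)\to\infty$. The construction yields a conjugate sampler for the trace norm posterior, whose rejection rate we bound uniformly in the data.

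> "…to travel hopefully is a better thing than to arrive…" R. L. Stevenson

## 1 Introduction

Suppose that we observe $n$ regressions,
$$Y_i=X_i\beta_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the designs $X_i\in\mathbb R^{m\times p}$ are fixed and the errors $\varepsilon_i\sim N(0,\sigma^2I_m)$ are independent. Let $\mathcal B=(\beta_1,\dots,\beta_n)$. The empirical Bayes approach of Robbins [19] treats the $\beta_i$ as a sample from an unknown population, and uses all the groups to learn that population.

Bochkina and Ritov [4] studied three penalized estimators of $\mathcal B$ in this spirit, and interpreted each as a posterior mode. For two of them the population is easy to exhibit. Under the lassoes prior the $\beta_i$ are i.i.d. Under the group lasso prior they are i.i.d. $N(0,D)$ given a diagonal matrix $D$ with independent gamma entries (Kyung et al. [14]). This extends the representation of the Laplace law as a normal scale mixture (Andrews and Mallows [1]), on which the Bayesian lasso of Park and Casella [16] is built.

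The third estimator, the RING lasso, penalizes the trace norm $|||\mathcal B|||_1=\operatorname{tr}(\mathcal B\mathcal B^{\mathsf T})^{1/2}$. Its prior $\Pi$ has density proportional to
$$\exp(-\lambda|||\mathcal B|||_1).$$
It is shown in [4] that a full rank solution is a ridge regression with weight proportional to $(\hat{\mathcal B}\hat{\mathcal B}^{\mathsf T})^{-1/2}$. A Taylor expansion is then used to argue that each $\beta_i$ behaves as if it had a normal prior, with a covariance learned from the other groups. We ask whether there is a population behind this argument.

**Definition.** A law on $\mathbb R^{p\times n}$ is *hierarchical* if it is a mixture of laws with i.i.d. columns. It is *normal hierarchical* if the columns are i.i.d. $N(0,D)$ given a random positive semi-definite matrix $D$, whose law may depend on $n$ and $p$. We write $\delta(n,p)$ for the infimum of $\mathrm{TV}(\Pi,Q)$ over all normal hierarchical $Q$.

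Here $\mathrm{TV}$ is the total variation distance, and $K$ will denote the Kullback–Leibler divergence. By scaling, $\delta$ does not depend on $\lambda$. Throughout,
$$r=n\wedge p,\qquad a=|n-p|,\qquad A=\mathcal B\mathcal B^{\mathsf T},$$
and $s_1\le\dots\le s_r$ are the singular values of $\mathcal B$.

In Section 2 we show that an exact hierarchy does not exist. In Section 3 we construct a normal hierarchical prior within bounded divergence of $\Pi$, whatever the dimensions, and use it to sample from the RING posterior. In Section 4 we show that $\delta(n,p)\to0$ exactly when $a/\log r\to\infty$. Thus the interpretation in [4] is asymptotically correct unless the matrix is within $O(\log n)$ of being square. In that case no hyperprior on $D$ makes it correct.

The prior $\Pi$ has been studied by Pereyra [17], who samples its posterior by a proximal Langevin method, and by Dalalyan et al. [8], who prove oracle inequalities at low temperature. Segert and Wycoff [20] study its distributional properties and design samplers for it. Tolbert [23] uses it, with an added Frobenius term, for matrix completion. The identity $|||\mathcal B|||_1=\frac12\inf_D\operatorname{tr}(D^{-1}A+D)$, cf. Argyriou et al. [2], relates the penalty to normal priors, but by minimizing over $D$ rather than integrating. The de Finetti theorem of Dawid [9] applies to rotation invariant laws that are consistent in $n$, and gives no approximation for a fixed $n$. We know of no earlier normal mixture approximation to $\Pi$ with an error bound, nor of a lower bound on that error in growing dimension. Proofs are deferred to the Appendix.

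## 2 The RING prior is not hierarchical

If $n=1$ or $p=1$, the trace norm is the Euclidean norm, and $\Pi$ is a normal scale mixture. These are the only such cases.

**Theorem 1.** *If $n,p\ge2$, then $\delta(n,p)>0$. If $n\ge4$ and $p\ge2$, then $\Pi$ is at a positive total variation distance from the class of all hierarchical priors, normal or not.*

The first statement holds because $\exp(-|||\mathcal B|||_1)$ is not a positive definite function. Facts of this kind are familiar from Schoenberg's problem (see Koldobsky [12]), and we include a short direct proof.

**Remark.** Section 4.3 of [4] describes a four-step procedure for drawing from the prior. It samples a group lasso matrix and applies a uniformly random rotation. The result is normal hierarchical, so by Theorem 1 it is not $\Pi$ when $n,p\ge2$. One can also see this directly. Under $\Pi$ the trace norm has the $\Gamma(np,\lambda)$ law. In the procedure it is the sum of the $p$ radii that has this law, and the trace norm is almost surely smaller than that sum.

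Theorem 1 leaves open how large the distance is. The rest of the paper addresses this.

## 3 The Brownian prior

### 3.1 Definition

Take $\lambda=1$ for a moment. Since $\pi s=\int_0^\infty\log(1+s^2/v^2)\,dv$,
$$e^{-|||\mathcal B|||_1}=\exp\Bigl\{-\frac12\int_0^\infty\log\det(I+A/v^2)\,\frac2\pi\,dv\Bigr\}.\tag{2}$$
The function $\det(I+A/v^2)^{-1/2}$ is the Laplace transform of a Wishart matrix with one degree of freedom. So (2) looks like the transform of a continuous sum of Wishart matrices, each with an infinitesimal number of degrees of freedom. By Gindikin's theorem [10], such Wishart matrices do not exist when $p\ge2$. We therefore replace the measure $\frac2\pi\,dv$ by unit atoms at the midpoints
$$t_k=\frac\pi2\Bigl(k-\frac12\Bigr),\qquad k=1,2,\dots$$

Let $g_k\sim N(0,\lambda^2t_k^{-2}I_p)$ be independent, and put $\Omega=\sum_kg_kg_k^{\mathsf T}$. By the Karhunen–Loève expansion, $\Omega$ has the law of $4\lambda^2\int_0^1W_uW_u^{\mathsf T}du$, where $W$ is a standard Brownian motion in $\mathbb R^p$. The *Brownian prior* $\Pi^*$ is defined in two steps.

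1. Draw $(g_k)$ from the above law reweighted by $(\det\Omega)^{-n/2}$.
2. Draw $\beta_1,\dots,\beta_n$ independently from $N(0,\Omega^{-1})$.

**Lemma 1.** *The prior $\Pi^*$ is well defined, and its density is proportional to*
$$\prod_{j=1}^r\cosh(2\lambda s_j)^{-1/2}\ \propto\ \exp\{-\lambda|||\mathcal B|||_1-F(\mathcal B)\},\qquad F(\mathcal B)=\frac12\sum_{j=1}^r\log(1+e^{-4\lambda s_j}).$$
*Given $\mathcal B$, the $g_k$ are independent, with $g_k\sim N\bigl(0,(A+\lambda^{-2}t_k^2I)^{-1}\bigr)$. In particular,*
$$E(\Omega\mid\mathcal B)=\lambda A^{-1/2}\tanh(2\lambda A^{1/2}).$$

The density is an instance of the formula of Cameron and Martin [6]. The scalar version of this mixing law belongs to the family surveyed by Biane et al. [3], and used by Polson et al. [18] for logistic regression. Apart from the factor $\tanh$, the conditional mean of $\Omega$ is the adaptive ridge weight of [4]. Here it appears as the expected precision of the population.

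### 3.2 Non-asymptotic inequalities

**Theorem 2.** *There is a universal constant $C$ such that, for all $n$, $p$ and $\lambda$,*
$$K(\Pi,\Pi^*)+K(\Pi^*,\Pi)\le C\min\Bigl\{1,\ \frac{\log(2r)}{a}\Bigr\}.$$

The first bound holds although the two laws live in $np$ dimensions. It makes $\Pi$ and $\Pi^*$ mutually contiguous along every sequence of dimensions: a property that has probability tending to one under either prior has it under the other. The term $F$ itself need not be bounded. For square matrices there are about $\log r$ singular values of order $1/\lambda$, and each contributes to $F$. But they repel each other strongly enough to keep the variance of $F$ bounded.

### 3.3 The posterior and an algorithm

By the chain rule for $K$, the bound of Theorem 2 also holds for the divergence between the two posteriors, on average over data generated from the prior. In model (1) we can bound their distance for every data set.

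**Theorem 3.** *Let $n\ge p$, and suppose that each column of each $X_i$ has squared norm at most $m$. Put $N=n-p+1$ and $\ell=\min\{N,\ \lambda\sigma\sqrt{N/m}\}$. Then, for every $Y$,*
$$\mathrm{TV}\bigl(\Pi(\cdot\mid Y),\,\Pi^*(\cdot\mid Y)\bigr)\le p^2\exp\Bigl\{-\frac{\ell}{4\sqrt p}\Bigr\}.$$

No restricted eigenvalue condition and no assumption on the true $\mathcal B$ is needed. We have $\ell=N$ as soon as $\lambda\sigma\ge\sqrt{mn}$, which covers the penalty used in the error bounds of [4, Section 4.4].

The penalty corresponding to $\Pi^*$ is smooth. Hence, when the bound is small, the posterior does not see the singularity of the trace norm that gives the RING lasso its low rank. For a related contrast between the lasso and its posterior, see Castillo et al. [7, Section 3].

Lemma 1 suggests the following Markov chain. From the current $\mathcal B$:

1. Draw independent $g_k\sim N\bigl(0,(A+\lambda^{-2}t_k^2I)^{-1}\bigr)$, and set $\Omega=\sum_kg_kg_k^{\mathsf T}$.
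2. For each $i$, let $M_i=X_i^{\mathsf T}X_i+\sigma^2\Omega$ and draw $\beta_i'\sim N(M_i^{-1}X_i^{\mathsf T}Y_i,\ \sigma^2M_i^{-1})$, independently.
3. Move to $\mathcal B'$ with probability $\min\{1,e^{F(\mathcal B')-F(\mathcal B)}\}$.

**Corollary 1.** *For all $n$, $p$ and $Y$, this chain is reversible with respect to the RING posterior $\Pi(\cdot\mid Y)$. Its stationary rejection probability is at most $2\,\mathrm{TV}\bigl(\Pi(\cdot\mid Y),\Pi^*(\cdot\mid Y)\bigr)$.*

The chain is a randomized version of the iterated ridge algorithm of [4], and it has no step size. In practice the series in step 1 has to be truncated. We do not analyze this truncation, or the mixing time.

## 4 Nearly square matrices

The logarithm in Theorem 2 could be an artifact of our choice of hyperprior. Our main result is that it is not.

**Theorem 4.** *Along any sequence of pairs $(n,p)$ with $n\wedge p\ge2$,*
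$$\delta(n,p)\to0\qquad\text{if and only if}\qquad\frac{|n-p|}{\log(n\wedge p)}\to\infty.$$
*In particular, there is a constant $c>0$ such that $c\le\delta(n,n)\le1-c$ for all $n\ge2$.*

So whenever some sequence of normal hierarchical priors approximates $\Pi$, the Brownian prior does.

The obstruction is that eigenvalues come in whole numbers. When $a=O(\log r)$, the singular values of order $1/\lambda$ are governed by a bounded number of the smallest eigenvalues of $D$. We show that if a mixture approximated $\Pi$, the counting measure of these eigenvalues, rescaled, would have to converge to an image of the measure $\frac2\pi\,dv$ in (2). A counting measure cannot do so. We do not know whether a hierarchy with non-normal populations can do better in this regime.

## A Appendix

We take $\lambda=1$, replacing $\mathcal B$ by $\lambda\mathcal B$ if necessary. The letters $c$ and $C$ denote positive constants.

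### A.1 General results on the singular values

Let $f(s)=\frac12\log(1+e^{-4s})$ and $V_\theta(s)=s+\theta f(s)$, for $0\le\theta\le1$. On $[0,\infty)$ the function $V_\theta$ is convex and $0\le V_\theta'\le1$. Let $\Pi_\theta$ have density proportional to $\exp\{-\sum_jV_\theta(s_j)\}$, so that $\Pi_0=\Pi$ and, by Lemma 1, $\Pi_1=\Pi^*$. By the Jacobian of the singular value decomposition (e.g. Muirhead [15]), the ordered singular values have density proportional to $e^{-H}$ on $0<s_1<\dots<s_r$, where
$$H=\sum_j\{V_\theta(s_j)-a\log s_j\}-\sum_{j<k}\{\log(s_k-s_j)+\log(s_k+s_j)\}.$$

We use the inequality of Brascamp and Lieb [5]. For a density proportional to $e^{-H}$ on an open convex set, with $\nabla^2H$ positive definite, it states that $\operatorname{Var}G\le E\langle(\nabla^2H)^{-1}\nabla G,\nabla G\rangle$.

**Lemma A.1.** *Suppose that $\phi$ is $C^1$ and $|\phi'(s)|\le t^2(t+s)^{-3}$ for some $t>0$. Then under every $\Pi_\theta$,*
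$$\operatorname{Var}\sum_j\phi(s_j)\le7,\qquad\text{and, if }a\ge1,\qquad\operatorname{Var}\sum_j\phi(s_j)\le\frac1a\,E\sum_js_j^2\phi'(s_j)^2.$$

*Proof.* For $u\in\mathbb R^r$,
$$u^{\mathsf T}\nabla^2H\,u\ge a\sum_j\frac{u_j^2}{s_j^2}+\sum_{j<k}\frac{(u_j-u_k)^2+(u_j+u_k)^2}{(s_j+s_k)^2}=\sum_jh_ju_j^2,$$
where $h_j=a/s_j^2+2\sum_{k\ne j}(s_j+s_k)^{-2}$. The second claim follows from $h_j\ge a/s_j^2$.

For the first claim, note that the oscillation of $\phi$ is at most $1/2$, so $\operatorname{Var}\phi(s_1)\le1/16$. For an integer $L\ge1$, let $N_L$ be the number of singular values below $Lt$. If $j\ge2$ and $(L-1)t\le s_j<Lt$, then $N_L\ge2$, and
$$h_j\ge\frac{2(N_L-1)}{(2Lt)^2}\ge\frac{N_L}{4L^2t^2},\qquad\phi'(s_j)^2\le\frac1{t^2L^6}.$$
There are at most $N_L$ such indices. Hence $\sum_{j\ge2}\phi'(s_j)^2/h_j\le4\sum_LL^{-4}<5$, and $\operatorname{Var}\sum_{j\ge2}\phi(s_j)\le5$. Finally, $(\sqrt5+1/4)^2<7$. ∎

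Write $x_j=s_j^2$, and for $t>0$ define
$$R(t)=\sum_j\frac1{x_j+t^2},\qquad S(t)=\sum_j\frac{s_j}{x_j+t^2}.$$
Lemma A.1, applied to $\phi(s)=t^2/\{8(s^2+t^2)\}$, gives
$$\operatorname{Var}\{t^2R(t)\}\le C\qquad\text{for all }t>0.\tag{3}$$

Next we integrate by parts, as in the loop equations of Johansson [11] and in König et al. [13]. Let $w(x)=x/(x+t^2)$, and write $w_{jk}=\{w(x_j)-w(x_k)\}/(x_j-x_k)$, with $w_{jj}=w'(x_j)$. Use the vector field with coordinates $w(x_j)/s_j$. There are no boundary terms, since the density vanishes on $s_j=s_k$ and the first coordinate of the field vanishes on $s_1=0$. We obtain
$$E\Bigl\{2\sum_{j\le k}w_{jk}+(a-1)\sum_j\frac{w(x_j)}{x_j}-\sum_jV_\theta'(s_j)\frac{w(x_j)}{s_j}\Bigr\}=0.\tag{4}$$
Since $w_{jk}=t^2/\{(x_j+t^2)(x_k+t^2)\}$, this reads
$$E\{t^2R(t)^2+aR(t)-\Delta(t)\}=E\sum_j\frac{V_\theta'(s_j)\,s_j}{x_j+t^2},\tag{5}$$
where $\Delta(t)=R(t)-t^2\sum_j(x_j+t^2)^{-2}$ lies in $[0,R(t)]$. The right side is at most $ES(t)$, with equality when $\theta=0$.

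**Lemma A.2.** *(a) Under every $\Pi_\theta$, $ER(1)\le C\log(2r)$.*

*(b) If $r\to\infty$ and $a=O(\log r)$, then under $\Pi$ we have $ES(1)\ge c\log^2r$ for large $r$.*

*Proof.* Put $\mu(t)=t\,ER(t)$ and $I(t)=\int_t^\infty ER(v)\,dv$, so that $I'=-\mu/t$. The integral $\int_t^\infty(s^2+v^2)^{-1}dv$ lies between $(s+t)^{-1}$ and $2(s+t)^{-1}$. Therefore
$$ES(t)\le2I(t),\qquad I(t)\le2\{ES(t)+\mu(t)\}.\tag{6}$$

(a) For $t\ge1$, (5) and (6) give $\mu^2\le2I+\mu$, and so $\mu\le2\sqrt{1+I}$. Hence $|(\sqrt{1+I})'|\le1/t$. Since $R(v)\le r/v^2$, we have $I(r)\le1$. It follows that $\sqrt{1+I(1)}\le\sqrt2+\log r$, and $ER(1)=\mu(1)\le C\log(2r)$.

(b) By homogeneity, $E\sum_js_j=np=r(r+a)$. Jensen's inequality gives $ER(v)\ge r(r+a+v)^{-2}$. Thus $I(t)\ge1/3$ when $t\le r$ and $a\le r$.

For $t\ge a$, (3), (5) and (6) give $I\le2\mu^2+4\mu+C/t^2$. So there is a constant $t_0\ge1$ such that $I\le4\mu^2+8\mu$ on $[t_0\vee a,\,r]$. As $I\ge1/3$ there, this implies $\mu\ge c\sqrt I$. Integrating $-(\sqrt I)'\ge c/(2t)$ over that interval gives $I(1)\ge c\log^2r$. Now use (6) and part (a). ∎

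### A.2 Proofs of Section 2

*Proof of Theorem 1.* Parametrize a $2\times2$ matrix by $u,v\in\mathbb R^2$ as
$$\begin{pmatrix}u_1+v_1&v_2-u_2\\v_2+u_2&u_1-v_1\end{pmatrix}.$$
Its singular values are $|u|+|v|$ and $\bigl||u|-|v|\bigr|$, so its trace norm is $2\max(|u|,|v|)$. Therefore
$$\int e^{-|||\mathcal B|||_1}\,dv=\frac\pi2e^{-2|u|}(1+2|u|+2|u|^2)=\frac\pi2+O(|u|^3).$$
A positive definite function that equals its value at the origin up to $o(|u|^2)$ is constant. So this marginal is not positive definite, and neither is $e^{-|||\mathcal B|||_1}$ on $\mathbb R^{2\times2}$.

Positive definiteness is inherited by subspaces. Hence $e^{-|||\mathcal B|||_1}$ is not positive definite on $\mathbb R^{p\times n}$ for any $n,p\ge2$, and $E_\Pi\cos\langle\Xi,\mathcal B\rangle<0$ for some matrix $\Xi$. The same expectation is positive under every normal hierarchical prior. Thus $\delta(n,p)>0$.

For the second statement, take such a $\Xi$ for $p=2$ and $n=4$. The expectation depends on $\Xi$ only through $\Xi\Xi^{\mathsf T}$, so we may assume that $\Xi=(\xi,\xi',-\xi,-\xi')$. For general $n\ge4$ and $p\ge2$, let $\mathcal B_0$ be the upper left $2\times4$ block of $\mathcal B$, and set
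$$\psi(\mathcal B)=\cos\langle\Xi,\mathcal B_0\rangle\,\mathbf 1\{\text{all other entries of }\mathcal B\text{ lie in }[-\epsilon,\epsilon]\}.$$
If the columns are i.i.d., then $E\psi$ is a product of two squared moduli and a probability. So $E\psi\ge0$ under every hierarchical prior. On the other hand, by dominated convergence, $\epsilon^{8-np}E_\Pi\psi$ has a negative limit as $\epsilon\to0$. Since $|\psi|\le1$, the claim follows on fixing a small $\epsilon$. ∎

### A.3 Proofs of Section 3

*Proof of Lemma 1.* Consider the product of the unweighted law of $(g_k)$ and the measure $\exp\{-\frac12\operatorname{tr}\Omega A\}\,d\mathcal B$. Integrating out $\mathcal B$ gives a constant times $(\det\Omega)^{-n/2}$, and given $\Omega$ the columns are i.i.d. $N(0,\Omega^{-1})$. Integrating out $(g_k)$ gives
$$\prod_k\det(I+A/t_k^2)^{-1/2}=\prod_j\cosh(2s_j)^{-1/2},$$
by Euler's product for $\cosh$. This is integrable in $\mathcal B$, so the joint measure can be normalized.

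The conditional law of the $g_k$ is read off from $\operatorname{tr}\Omega A=\sum_kg_k^{\mathsf T}Ag_k$. The formula for the mean follows from $\sum_k(s^2+t_k^2)^{-1}=s^{-1}\tanh(2s)$. ∎

*Proof of Theorem 2.* We have $\frac{d}{d\theta}E_{\Pi_\theta}F=-\operatorname{Var}_{\Pi_\theta}F$. Hence
$$K(\Pi,\Pi^*)+K(\Pi^*,\Pi)=E_{\Pi_0}F-E_{\Pi_1}F=\int_0^1\operatorname{Var}_{\Pi_\theta}F\,d\theta.$$
Here $F=\sum_jf(s_j)$ and $|f'(s)|\le2e^{-4s}\le2(1+s)^{-3}$. By Lemma A.1 the variance is at most $28$. If $a\ge1$, it is also at most $4ER(1)/a$. Apply Lemma A.2(a). ∎

*Proof of Theorem 3.* Let $E$ denote expectation under $\Pi(\cdot\mid Y)$. The density of $\Pi^*(\cdot\mid Y)$ with respect to $\Pi(\cdot\mid Y)$ is $e^{-F}/Ee^{-F}\ge e^{-F}$. So the distance is at most
$$E(1-e^{-F})\le EF\le\frac p2\,Ee^{-4s_1}.$$

Fix $k\le p$. Let $z_k$ be the component of the $k$th row of $\mathcal B$ orthogonal to the other rows. It lies in a space of dimension $N$. Let $\rho$ be its posterior density given the other rows and the remaining component of row $k$.

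Adding $u$ to one row changes the trace norm by at most $|u|$. In our rescaled units, the second difference of the negative log-likelihood along that row is at most $\kappa|u|^2$, where $\kappa=m/(\lambda\sigma)^2$ with the original $\lambda$. Therefore, by the Cauchy–Schwarz inequality,
$$\rho(z)\int e^{-|u|-\kappa|u|^2/2}\,du\le\int\sqrt{\rho(z+u)\rho(z-u)}\,du\le1.$$
For $|u|\le\ell$ we have $|u|+\kappa|u|^2/2\le3N/2$. So $\rho$ is at most $e^{3N/2}$ divided by the volume of the ball of radius $\ell$. It follows that $P(|z_k|\le e^{-5/2}\ell)\le e^{-N}$.

Now $s_1^{-2}\le\operatorname{tr}A^{-1}=\sum_k|z_k|^{-2}$, by the negative second moment identity (Tao and Vu [22]). Hence $s_1\ge e^{-5/2}\ell/\sqrt p$ with probability at least $1-pe^{-N}$. Since $4e^{-5/2}>1/4$ and $\ell\le N$,
$$\frac p2\,Ee^{-4s_1}\le\frac p2\bigl(pe^{-N}+e^{-\ell/(4\sqrt p)}\bigr)\le p^2e^{-\ell/(4\sqrt p)}.\qquad∎$$

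*Proof of Corollary 1.* By Lemma 1, steps 1 and 2 form a data augmentation kernel, which is reversible with respect to $\Pi^*(\cdot\mid Y)$. Step 3 is the Metropolis correction for the ratio $h=d\Pi(\cdot\mid Y)/d\Pi^*(\cdot\mid Y)\propto e^F$.

Let $\mathcal B\sim\Pi^*(\cdot\mid Y)$ and let $\mathcal B'$ be the proposal, so that the pair is exchangeable. The stationary rejection probability of the corrected chain equals
$$E\{h(\mathcal B)-h(\mathcal B')\}_+=\tfrac12E|h(\mathcal B)-h(\mathcal B')|\le E|h(\mathcal B)-1|,$$
and the last expression is twice the total variation distance. ∎

### A.4 Proofs of Section 4

*Proof of Theorem 4.* Sufficiency follows from Theorem 2 and Pinsker's inequality. The bound $\delta(n,n)\le1-c$ follows from Theorem 2 and $\mathrm{TV}\le1-\frac12e^{-K}$. The bound $\delta(n,n)\ge c$ is a special case of necessity, which we now prove.

Suppose that along some sequence $a=O(\log r)$ and $\mathrm{TV}(\Pi,Q)\to0$, where each $Q$ is normal hierarchical. Only finitely many pairs $(n,p)$ in the sequence have $r$ below a given bound, so Theorem 1 implies that $r\to\infty$.

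We may assume that $D$ is nonsingular. Indeed, adding independent $N(0,\epsilon)$ noise to all entries replaces $D$ by $D+\epsilon I$. For fixed $n$ and $p$, it increases the distance from $\Pi$ by at most an amount that vanishes with $\epsilon$.

Define $\Lambda$ by $\Lambda^2=E_\Pi S(1)$. By Lemma A.2,
$$\Lambda\to\infty,\qquad a=O(\Lambda),\qquad E_\Pi R(1)=O(\Lambda).$$
Passing to a subsequence, assume that $(n-p)/\Lambda\to\alpha\in\mathbb R$. Put
$$\zeta(t)=\sqrt{t^2+\alpha^2/4},\qquad\eta(t)=\zeta(t)-\alpha/2.$$
Then $\eta(t)>0$ for $t>0$. From now on constants may depend on $t$, which is always fixed.

*Step 1: the small singular values under $\Pi$.* Both $R(t)$ and $|S(t)-S(1)|$ are at most $CR(1)$. So (3) and (5) give
$$t^2\{ER(t)\}^2+a\,ER(t)=\Lambda^2+O(\Lambda).$$
Solving this equation and using (3) again, we find that for every $t>0$,
$$t^2R(t)/\Lambda\to\zeta(t)-|\alpha|/2\tag{7}$$
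in mean and in probability. Let
$$\tilde R(t)=\operatorname{tr}(\mathcal B^{\mathsf T}\mathcal B+t^2I)^{-1}=R(t)+(n-p)_+/t^2.$$
Then $t^2\tilde R(t)/\Lambda\to\zeta(t)+\alpha/2$. That is,
$$\Lambda/\tilde R(t)\to\eta(t)\quad\text{in probability}.\tag{8}$$

Now fix $t\in(0,1)$, and let
$$h(x)=\frac1{x+t^2}-\frac1{x+1}>0,\qquad w(x)=xh(x).$$
Since $s=\frac2\pi\int_0^\infty s^2(s^2+v^2)^{-1}dv$,
$$S(t)-S(1)=\sum_js_jh(x_j)=\frac2\pi\int_0^\infty\sum_j\frac{w(x_j)}{x_j+v^2}\,dv.$$
The integrand is at most $R(1)/(t\vee v)^2$, and it equals
$$\frac{v^2R(v)-t^2R(t)}{v^2-t^2}-\frac{v^2R(v)-R(1)}{v^2-1}.$$
Take expectations, and use (7) and dominated convergence. By Lemma A.1 the variance of $S(t)-S(1)$ is bounded. We conclude that, in probability,
$$\frac{S(t)-S(1)}\Lambda\to\gamma(t):=\frac2\pi\int_0^\infty\Bigl\{\frac1{\zeta(v)+\zeta(t)}-\frac1{\zeta(v)+\zeta(1)}\Bigr\}dv.\tag{9}$$
Let $\nu$ be the image of $\frac2\pi\,dv$ under the map $v\mapsto\zeta(v)+\alpha/2$. It is a locally finite measure on $[0,\infty)$, with infinite mass and no atoms, and
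$$\gamma(t)=\int\Bigl\{\frac1{\xi+\eta(t)}-\frac1{\xi+\eta(1)}\Bigr\}\,\nu(d\xi).\tag{10}$$

*Step 2: a perturbation that keeps $\mathcal B$ typical.* For $b\in\{1,2\}$ let $\epsilon=2b/\Lambda$ and $T\mathcal B=\{I+\epsilon h(A)\}^{1/2}\mathcal B$. The map $T$ keeps the singular vectors and replaces $A$ by $A+\epsilon w(A)$. For small $\epsilon$, the map $x\mapsto x+\epsilon w(x)$ is an increasing bijection of $[0,\infty)$.

Under $\Pi$ the $x_j$ have density proportional to $\prod_{j<k}(x_k-x_j)\prod_jx_j^{(a-1)/2}e^{-s_j}$. If $T\Pi$ is the law of $T\mathcal B$, a change of variables gives
$$K(T\Pi,\Pi)=E\Bigl[-\sum_{j\le k}\log(1+\epsilon w_{jk})-\frac{a-1}2\sum_j\log\{1+\epsilon h(x_j)\}+\sum_js_j\bigl(\sqrt{1+\epsilon h(x_j)}-1\bigr)\Bigr].$$
The term linear in $\epsilon$ has mean zero by (4), because the present $w$ is a difference of two functions for which (4) holds. For the remainder, note that $|w_{jk}|\le C(x_j+1)^{-1}(x_k+1)^{-1}$ and $h(x)\le C(x+1)^{-2}$. Hence
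$$K(T\Pi,\Pi)\le C\epsilon^2\,E\{R(1)^2+(a+1)R(1)\}=O(1).$$
For any event $\mathcal E$ we have $T\Pi(\mathcal E)\log\{1/\Pi(\mathcal E)\}\le K(T\Pi,\Pi)+\log2$. So events of vanishing probability under $\Pi$ also have vanishing probability under $T\Pi$.

*Step 3: what this implies for $D$.* Let $\rho_\Pi$ and $\rho_Q$ be the densities of $\Pi$ and $Q$. The ratio $\rho_Q/\rho_\Pi$ tends to 1 in $\Pi$-probability when evaluated at $\mathcal B$. By Step 2 it also does when evaluated at $T\mathcal B$. By (9),
$$\frac{\rho_\Pi(T\mathcal B)}{\rho_\Pi(\mathcal B)}=\exp\Bigl\{-\frac\epsilon2\{S(t)-S(1)\}+O\bigl(\epsilon^2R(1)\bigr)\Bigr\}\to e^{-b\gamma(t)}$$
in probability. On the other hand, under the joint law of $(D,\mathcal B)$ that defines $Q$, Bayes' formula gives
$$\frac{\rho_Q(T\mathcal B)}{\rho_Q(\mathcal B)}=E\bigl(e^{-bZ(t)}\mid\mathcal B\bigr),\qquad Z(t)=\frac1\Lambda\operatorname{tr}D^{-1}w(A)\ge0.$$
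So this conditional expectation tends to $e^{-b\gamma(t)}$ in $\Pi$-probability, and hence in $Q$-probability. It is bounded by 1. Using $b=1$ and $b=2$, we get $E(e^{-Z(t)}-e^{-\gamma(t)})^2\to0$. Thus
$$Z(t)\to\gamma(t)\quad\text{in probability}.\tag{11}$$

The limit (8) holds under $Q$ as well. Enumerate the errors in (8) for rational $t\in(0,1]$, and in (11) for rational $t\in(0,1)$, as $e_1,e_2,\dots$. Then $E\sum_i2^{-i}(1\wedge|e_i|)\to0$. For each $(n,p)$ choose a value of $D$ at which the conditional expectation of this sum is at most its mean. We obtain a sequence of *non-random* matrices $D$ such that (8) and (11) hold, for all these $t$, when the columns are i.i.d. $N(0,D)$. We work under this law from now on. After a rotation, $D=\operatorname{diag}(d_1,\dots,d_p)$.

*Step 4: computing $Z(t)$ from $D$.* We remove one row at a time, as in Silverstein and Bai [21]. The $k$th row of $\mathcal B$ is $\sqrt{d_k}\,z_k^{\mathsf T}$, with $z_k\sim N(0,I_n)$. Let $\mathcal B_k$ consist of the other rows, and for $u\in\{t,1\}$ put
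$$M_k(u)=(\mathcal B_k^{\mathsf T}\mathcal B_k+u^2I)^{-1},\qquad q_k(u)=z_k^{\mathsf T}M_k(u)z_k,\qquad\eta_k(u)=\frac\Lambda{q_k(u)},\qquad\xi_k=\Lambda d_k.$$
By the Sherman–Morrison formula, the $k$th diagonal entry of $A(A+u^2I)^{-1}$ is $d_kq_k(u)/\{1+d_kq_k(u)\}$. Therefore
$$Z(t)=\sum_kU_k,\qquad U_k=\frac1{\xi_k+\eta_k(t)}-\frac1{\xi_k+\eta_k(1)}.$$
Let $\tau_k>0$ be the same expression with $\eta$ in place of $\eta_k$. We claim that $Z(t)/\sum_k\tau_k\to1$ in probability.

By eigenvalue interlacing, $0\le\operatorname{tr}M_k(u)-\tilde R(u)\le u^{-2}$. Given $\mathcal B_k$, the form $q_k(u)$ has mean $\operatorname{tr}M_k(u)$ and variance at most $2u^{-2}\operatorname{tr}M_k(u)$. So by (8), $\eta_k(u)\to\eta(u)$ in probability, uniformly in $k$. Consequently
$$\frac{U_k}{\tau_k}=\frac{\eta_k(1)-\eta_k(t)}{\eta(1)-\eta(t)}\cdot\frac{\xi_k+\eta(t)}{\xi_k+\eta_k(t)}\cdot\frac{\xi_k+\eta(1)}{\xi_k+\eta_k(1)}\to1$$
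in probability, uniformly in $k$.

To sum over $k$ we need uniform integrability. Since $\eta_k(t)\le\eta_k(1)\le t^{-2}\eta_k(t)$, we have
$$0\le U_k/\tau_k\le C\{\eta_k(t)+1/\eta_k(t)\}.$$
Let $\mathcal E$ be the event that $\tilde R(t)/\Lambda$ is within a factor 2 of its limit, so that $P(\mathcal E)\to1$. On $\mathcal E$, the quantity $L_k=t^2\operatorname{tr}M_k(t)$ lies in $[c\Lambda,C\Lambda]$, and this last condition involves only $\mathcal B_k$. Under that condition, $E\{q_k(t)^2\mid\mathcal B_k\}\le C\Lambda^2$. Also $\|M_k(t)\|\le t^{-2}$, so concavity of the logarithm gives $E(e^{-yq_k(t)}\mid\mathcal B_k)\le(1+2y/t^2)^{-L_k/2}$ for $y>0$. Hence
$$E\{q_k(t)^{-2}\mid\mathcal B_k\}=\int_0^\infty y\,E(e^{-yq_k(t)}\mid\mathcal B_k)\,dy\le\frac{t^4}{(L_k-2)(L_k-4)}\le\frac C{\Lambda^2}.$$
Thus $\mathbf 1_{\mathcal E}U_k/\tau_k$ is bounded in $L_2$, uniformly in $k$, and $\max_kE\,\mathbf 1_{\mathcal E}|U_k/\tau_k-1|\to0$. Averaging with weights proportional to $\tau_k$ proves the claim. Together with (11), it gives $\sum_k\tau_k\to\gamma(t)$.

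*Step 5: the contradiction.* Let $\nu_D$ be the counting measure of $\xi_1,\dots,\xi_p$. By Step 4 and (10), after dividing by $\eta(1)-\eta(t)$,
$$\int\frac{\nu_D(d\xi)}{\{\xi+\eta(t)\}\{\xi+\eta(1)\}}\to\int\frac{\nu(d\xi)}{\{\xi+\eta(t)\}\{\xi+\eta(1)\}}<\infty\tag{12}$$
for all rational $t\in(0,1)$.

Multiply both measures by $\{\xi+\eta(1)\}^{-2}$, and change variables to $y=\eta(1)/\{\xi+\eta(1)\}\in[0,1]$. Then (12) states that the integrals of $(1-zy)^{-1}$ converge, where $z=1-\eta(t)/\eta(1)$ ranges over a dense subset of an interval in $(0,1)$. In particular, the transformed measures have bounded mass. By analyticity in $z$, each of their weak limit points on $[0,1]$ has the same moments as the transform of $\nu$, and so equals it.

Since $\nu$ has no atoms, it follows that $\nu_D([0,\xi])\to\nu([0,\xi])$ for every $\xi>0$. Choose $\xi$ with $\nu([0,\xi])=1/2$. The left side is always an integer, a contradiction. ∎
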